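\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tri}{\operatorname{tri}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Expressive Power and Computational Limits of\\ Untrained Network Priors for Inverse Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An untrained deep decoder describes an image of $d$ pixels with $P\ll d$ weights. Existing theory says that roughly $P$ measurements then suffice for reconstruction, provided that a non-convex fitting problem can be solved. We determine the cost of this proviso. We first show that the decoder, with its random seed, $1\times1$ convolutions and fixed bilinear upsampling, reproduces every convolutional generator with learned kernels at a constant factor in width. It therefore represents every $s$-sparse wavelet image exactly with $O(s+\log d)$ weights, and it improves on wavelets for images with smooth edges. We then show that efficient algorithms gain nothing from knowing only that an image lies in its range. If Goldreich's pseudorandom generator has near-exponential security, no algorithm running in time $\exp(P^{1-\delta})$ achieves relative squared error appreciably below $1-n/d$ from $n$ linear or magnitude-only measurements. This holds even if the measurements are adaptive and the noise is smaller than every inverse polynomial. Both bounds are tight: the pseudo-inverse attains $1-n/d$ with no prior, and time $\exp(P^{1+o(1)})$ suffices for recovery from $P^{1+o(1)}$ measurements. The same error bound holds for polynomial-time algorithms under standard cryptographic assumptions, and unconditionally for polynomial estimators of degree $P^{1-\delta}$.
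\end{abstract}

\section{Introduction}

\subsection{Motivation}

A convolutional network can regularize an inverse problem without having seen any data. One fixes its input and fits its weights to the measurements of a single image \cite{DIP}. The deep decoder \cite{DD} does this with fewer weights than pixels, and in experiments it compresses images about as well as wavelets do. This suggests a theory of compressive imaging in which the number of weights $P$ takes the place of the sparsity level.

Jagatap and Hegde \cite{JH} proposed such a theory for compressive sensing and compressive phase retrieval. They analyze a projected gradient method, Net-PGD, and state a sample complexity of $O(P\log d)$ for two-layer decoders. Heckel \cite{H19} proved a similar bound for linear measurements at any depth.

Two questions separate these results from a replacement for sparsity. The first is algorithmic. Net-PGD projects exactly onto the range of the decoder in every iteration, and the analysis of this step is left open in \cite[Appendix A]{JH}. The bound in \cite{H19} likewise assumes a near-global minimizer. Can an efficient algorithm recover the images in the range from about $P$ measurements, or from any number well below $d$? The second question concerns the range itself. Does a small decoder provably contain the images that hand-crafted priors describe?

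\subsection{Our contributions}

We answer the second question positively and, under cryptographic assumptions, the first negatively. The results are as follows.

\begin{itemize}
\item The deep decoder simulates every convolutional generator of the same depth with learned kernels of bounded size, at a constant factor in width (Lemma \ref{lem:sim}). As a result it is as concise as any wavelet basis, up to a constant factor and $O(\log d)$ further weights. It has a better approximation rate on images with smooth edges (Theorem \ref{thm:rep}).

\item The decoder can imitate a generator that draws fresh random bits at every pixel and scale (Theorem \ref{thm:clone}). Its range thus contains images that efficient tests cannot distinguish from white noise, or from the output of any such image model.

\item Our main result gives the computational cost of both imaging problems (Theorem \ref{thm:main}). Under Assumption \ref{as:local}, for every $n$ between $P^{1+o(1)}$ and $0.9d$, accurate recovery takes time $\exp(P^{1\pm o(1)})$. Faster algorithms do no better than the pseudo-inverse. They also cannot perform the projection step better than by returning zero, even on an input that lies in the range (Corollary \ref{cor:proj}).

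\item The lower bound for polynomial time already holds for the two-layer decoder with a uniform seed that is analyzed in \cite{JH} (Theorem \ref{thm:two}).
\end{itemize}

These results are asymptotic, and the constants are not optimized. The hard weights are constructed, and we make no claim about typical weights. Nor do we dispute that gradient descent often works in practice. The results show that under-parameterization alone cannot be the reason.

\subsection{Prior work}

The bounds in \cite{JH,H19} adapt the analysis of trained generative priors by Bora et al.\ \cite{Bora}. Gradient descent is known to recover smooth signals with \emph{over}-parameterized two-layer generators \cite{HS}; see \cite{survey} for a survey. For generative priors with known weights, inversion can be NP-hard \cite{Lei}, and posterior sampling can be cryptographically hard \cite{Gupta}. Here the weights are the unknowns.

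On representation, Heckel \cite{H19} observed experimentally that fixed and learned kernels compress about equally well. He also proved that a decoder with a special seed represents one-dimensional signals with $s$ linear pieces, using order $s$ channels. Our wavelet construction is two-dimensional, works for almost every seed, and uses $O(\sqrt s)$ channels. It relies on the known fact that $O(\sqrt s)$ neurons can memorize $s$ values \cite{YSJ}. For edges we use the piecewise polynomial approximations of \cite{surflets}. Similar rates for fully connected networks appear in \cite{PV}.

Pseudorandomness is a standard source of hardness for learning networks \cite{DV,CGKM} and for compressing truth tables \cite{KC}. Those results concern fully connected networks or circuits that are handed their input. A decoder is not told the position of a pixel, mixes neighboring pixels at every layer, and has only one layer per scale. Our pseudorandom field follows the tree construction of Damg{\aa}rd and Nielsen \cite{DN}, a relative of \cite{GGM}. We apply it to Goldreich's generator \cite{Goldreich}, viewed as a weak pseudorandom function as in \cite{AR}. Its unconditional version is the recursive hashing scheme of Christiani, Pagh and Thorup \cite{CPT}, which builds on \cite{Siegel}. The imitation of huge random objects is studied in \cite{GGN}. Theorem \ref{thm:two} adapts the periodic-neuron reductions of \cite{SZB,LZZ} to uniform seeds and networks without biases.

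\section{Notation}

We write $\sigma(t)=\max(t,0)$, applied entrywise, and $\|\cdot\|$ for the Euclidean norm. The distance up to sign is $\dist(x,x')=\min(\|x-x'\|,\|x+x'\|)$. The symbol $\log$ denotes the logarithm to base two, $\KL$ is relative entropy in nats, and $[N]=\{0,\dots,N-1\}$. Limits are taken as $d\to\infty$. Implied constants may depend on all quantities declared fixed. A \emph{ReLU network} is a fully connected network with biases and an affine output layer.

\section{Problem setup}

\subsection{Deep decoder priors}\label{sec:prior}

Fix a multiple $m_1$ of four. Level $l$ is the grid $V_l=[m_l]^2$, where $m_l=2^{l-1}m_1$. It has $d_l=m_l^2$ pixels, and $d=d_L$. A pixel $v\in V_l$ has the four children $2v+c$, $c\in\{0,1\}^2$. Bilinear upsampling $U_l$ acts along each axis by
\[
(U_lh)(2i+c)=\tfrac34h(i)+\tfrac14h(i+2c-1),\qquad c\in\{0,1\},
\]
where an index outside the grid is replaced by $i$. Given a seed $Z_1\in\R^{d_1\times k_0}$, the decoder computes
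\begin{equation}\label{eq:dec}
H_l=\sigma(Z_lW_l),\qquad Z_{l+1}=U_lH_l,\qquad G(\w)=H_LW_{L+1}\in\R^d .
\end{equation}
Here $W_l\in\R^{k_{l-1}\times k_l}$ and $k_{L+1}=1$. The total number of entries in these matrices, zero or not, is $P$.

Except in Theorem \ref{thm:two}, the seed is fixed. We only require that no two of its rows be linearly dependent. A uniform or Gaussian seed with $k_0\ge2$ satisfies this almost surely.

\begin{definition}
The prior $\S_k$ is the range of $G$ when $k_1=\dots=k_L=k$, so that $P=\Theta(k^2\log d)$. The subset $\S_k^\circ$ consists of the images that can be produced with all weights at most $d^{\log d}$ in absolute value.
\end{definition}

The architecture of \cite{JH} applies one more upsampling to $G(\w)$. That operator has singular values in $[1/2,2]$ and can be absorbed into the measurements, so our error bounds carry over up to a constant factor. Channel normalization with a learned scale and shift only enlarges the range.

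We compare the decoder with a network whose upsampling filters are all free.

\begin{definition}\label{def:gen}
A \emph{generator} of radius $\rho$ and widths $g_1,\dots,g_L$ starts from an arbitrary field $h_1:V_1\to\R^{g_1}$ and computes
\[
h_{l+1}(2v+c)=\sigma\Big(T_{l,c}\big((h_l(v+u))_{\|u\|_\infty\le\rho}\big)\Big)\in\R^{g_{l+1}} .
\]
The maps $T_{l,c}$ are affine, and $v+u$ is taken modulo $m_l$. The output at $v\in V_L$ is a fixed affine function of $h_L(v)$. In a \emph{stochastic generator} $\Gamma$, a vector of bits $\xi_l(v)\in\{0,1\}^q$ is appended to each $h_l(v)$ before it is used. Its output is denoted by $\Gamma(\xi)$.
\end{definition}

These layers are transposed convolutions of stride two. Apart from its rule at the border, the decoder is itself a generator of radius one. The converse is the basis of our results on deep decoders.

\begin{lemma}\label{lem:sim}
The output of a generator of radius $\rho$ and widths $g_l$ lies in the range of the decoder with
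\[
k_1=d_1,\qquad k_l=300\big((4\rho+1)^2g_l+1\big)\quad(l\ge2).
\]
If $\rho$ is fixed and the widths, coefficients and channel values of the generator are $d^{O(1)}$, then so are the weights of the decoder.
\end{lemma}

\noindent\textit{\textbf{Proof sketch:}} Color the pixels by their position modulo four, and let each pixel store its state in a block of channels reserved for its color. Interpolation then never adds two states together. The interpolated colors tell a child which block belongs to its parent, and which of the four children it is. A single ReLU layer uses this information to apply the correct map and to store the result in the child's own block. All complete proofs are in the appendices.

\subsection{Observation models and hardness assumptions}

Let $\psi(t)=t$ for compressive sensing and $\psi(t)=|t|$ for phase retrieval. Our lower bounds allow the measurements to be designed freely.

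\begin{definition}\label{def:scheme}
A \emph{recovery scheme} chooses vectors $a_1,\dots,a_n$ of norm at most $d$, each of which may depend on the earlier answers. It receives
\[
y_i=\psi(\langle a_i,x^*\rangle)+\tau e_i,\qquad e_i\sim\mathcal N(0,1)\text{ independent},
\]
and outputs $\hat x$. Its \emph{size} is the number of gates in a randomized Boolean circuit that implements it. Numbers are exchanged with $d$ bits on each side of the binary point.
\end{definition}

An algorithm with running time $T$ gives a scheme of size $T^{O(1)}$. Unless stated otherwise, $\tau=d^{-\log d}$. Gaussian matrices, Fourier samples and pixel masks are special cases.

The \emph{advantage} of a circuit is the difference between its acceptance probabilities on two distributions. Each conditional statement below uses just one of the following assumptions.

\begin{assumption}[Random local functions]\label{as:local}
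For all $C>1$ and $\delta>0$ there are an integer $r$ and a predicate $Q:\{0,1\}^r\to\{0,1\}$ such that the following holds for large $N$. Draw a uniform key $K\in\{0,1\}^N$ and $\lceil N^C\rceil$ independent uniform tuples $(i_1,\dots,i_r)$ of distinct indices. Given the tuples, no circuit of size $\exp(N^{1-\delta})$ distinguishes the bits $Q(K_{i_1},\dots,K_{i_r})$ from uniform bits with advantage above $1/N$.
\end{assumption}

This is a strong quantitative form of the conjectured security of Goldreich's generator \cite{Goldreich,Applebaum,AR}, for random hypergraphs only. It is supported by lower bounds against algebraic and sum-of-squares attacks \cite{AL,KMOW}. To rule out polynomial time, much less is needed.

\begin{assumption}[Shallow pseudorandom functions]\label{as:tc}
There is a keyed family $F_K:\{0,1\}^\kappa\to\{0,1\}$, computed by majority circuits of constant depth and size $\kappa^{O(1)}$, with the following property. Given polynomially many uniform inputs, polynomial-size circuits distinguish their values from uniform bits only with advantage $\kappa^{-\omega(1)}$.
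\end{assumption}

This follows from the decisional Diffie--Hellman assumption, from the hardness of factoring Blum integers \cite{NR}, or from learning with errors with superpolynomial modulus \cite{BPR}, each taken against circuits.

\begin{assumption}[Learning with errors]\label{as:lwe}
Fix any $C$. Let $K$ be uniform in $\{\pm1\}^\kappa$. For $j\le\kappa^C$, let $\alpha_j$ be uniform in $[0,1)^\kappa$ and $\varepsilon_j\sim\mathcal N(0,\kappa^{-2C})$, all independent. Given the $\alpha_j$, polynomial-size circuits distinguish the numbers $\langle K,\alpha_j\rangle+\varepsilon_j\bmod1$ from uniform numbers only with advantage $\kappa^{-\omega(1)}$.
\end{assumption}

See \cite{Mic,GVV} for reductions from the usual form of the problem to this one.

\section{Image representation with deep decoder priors}

We begin with two classical image models. A periodic wavelet system with filters $f_{c,u}\in\R^4$ of fixed radius $\rho$ builds an image $x=x_L$ from a coarse image $x_1$ and details $\theta_l:V_l\to\R^3$:
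\begin{equation}\label{eq:wav}
x_{l+1}(2v+c)=\sum_{\|u\|_\infty\le\rho}\big\langle f_{c,u},(x_l,\theta_l)(v+u)\big\rangle .
\end{equation}
This covers the Haar, Daubechies and compactly supported biorthogonal systems. The image is \emph{$s$-sparse} if the $\theta_l$ have at most $s$ nonzero entries in total.

For fixed $\beta\ge1$, a \emph{$\beta$-smooth edge image} consists of the samples, at the points $t=v/m_L$, of
\[
f_0(t)+f_1(t)\,\mathbf 1[t_2>\varphi(t_1)],
\]
where $f_0,f_1$ and $\varphi$ have H\"older $C^\beta$ norm at most one on $[0,1]^2$ and $[0,1]$, respectively.

\begin{theorem}\label{thm:rep}
Let $1\le s\le d$.
\begin{enumerate}
\item[(a)] Every $s$-sparse image is exactly in the range of a decoder with $P=O(s+\log d)$. A single decoder with $P=O(s\log(2d/s))$ has all of them in its range.
\item[(b)] There is a decoder with $P=O(s+\log d)$ such that every $\beta$-smooth edge image $x$ satisfies $\|G(\w)-x\|^2/d=O(s^{-\beta}+d^{-1/2})$ for some $\w$.
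\end{enumerate}
\end{theorem}

The term $d^{-1/2}$ corresponds to moving the edge by one pixel. In the continuum, $s$ wavelets generally leave a squared error of order $s^{-1}$ on such images, however smooth the edge is \cite{CD}.

\medskip\noindent\textit{\textbf{Proof sketch:}} A generator can keep track of the address of each pixel. A table with $s$ entries fits into three layers of width $O(\sqrt s)$. Each pixel therefore starts looking up the coefficients that its descendants will need four levels later. The recursion \eqref{eq:wav} takes only a constant number of further channels. For (b), the tables hold Taylor coefficients instead. Lemma \ref{lem:sim} turns both generators into decoders.

\medskip
We next store secret keys in the same tables. Let $F_K:\{0,1\}^b\to\{0,1\}$ be a keyed family of functions computed by ReLU networks with $\Delta-1$ hidden layers. Algorithm \ref{alg:field} gives each pixel a label $(\alpha_l(v),\xi_l(v))\in\{0,1\}^{b}\times\{0,1\}^q$. The first part is used to label its descendants, and the second is passed to a stochastic generator.

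\begin{algorithm}[h]
\caption{A pseudorandom field that a decoder can compute.}\label{alg:field}
\begin{algorithmic}[1]
\STATE \textbf{Input:} labels on levels $1,\dots,\Delta$; keys $K_{l,\gamma,i}$ for $l\le L-\Delta$, $\gamma\in[2^\Delta]^2$, $1\le i\le b+q$.
\FOR{$l=1,\dots,L-\Delta$, all $v\in V_l$ and all $\gamma$}
\STATE $(\alpha_{l+\Delta},\xi_{l+\Delta})(2^\Delta v+\gamma)\leftarrow\big(F_{K_{l,\gamma,i}}(\alpha_l(v))\big)_{i=1}^{b+q}$
\ENDFOR
\STATE \textbf{Output:} $\xi=(\xi_1,\dots,\xi_L)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:clone}
Fix $\epsilon,\delta>0$ and $\rho$, and let $d^\epsilon\le k\le\sqrt d$ with $d$ large. Let $\Gamma$ be a stochastic generator of radius $\rho$, with widths at most $k/(600(4\rho+1)^2)$ and $q\le\log^4d$. For each of the following properties, there is a distribution of $\xi$ that has the property and for which $\Gamma(\xi)\in\S_k$ always.
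\begin{enumerate}
\item[(a)] Under Assumption \ref{as:local}: circuits of size $\exp(P^{1-\delta})$ distinguish $\xi$ from uniform bits with advantage $o(1)$.
\item[(b)] Under Assumption \ref{as:tc}: the same holds for circuits of size polynomial in $d$.
\item[(c)] Unconditionally: any $\lfloor P^{1-\delta}\rfloor$ of the vectors $\xi_l(v)$ are independent and uniform.
\end{enumerate}
\end{theorem}

\noindent\textit{\textbf{Proof sketch:}} All pixels of a level share the same keys, just as they share the same weights. One evaluation of a local function reads only $r$ positions of its key. A key of length $N$ can therefore be used with about $\sqrt N$ channels. This allows $N=P^{1-o(1)}$, although each pixel holds only $k$ numbers. Security follows by replacing the keyed functions with random bits one at a time, from coarse levels to fine ones.

\section{Compressive sensing and phase retrieval with deep decoder priors}

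For a Gaussian matrix $A\in\R^{n\times d}$ and any image $x^*$, the pseudo-inverse estimate $A^\dagger Ax^*$ has expected squared error $(1-n/d)\|x^*\|^2$. Our main theorem says that improving on it throughout $\S_k^\circ$ is essentially as expensive as searching over all weights.

\begin{theorem}\label{thm:main}
Fix $\epsilon,\delta,\eta>0$. Let $d^\epsilon\le k\le d^{1/2-\epsilon}$ and $n\le d$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{as:local}, there is a distribution of $x^*$ on $\S_k^\circ$ such that every recovery scheme of size $\exp(P^{1-\delta})$, with either choice of $\psi$, satisfies
\begin{equation}\label{eq:lower}
\dist(\hat x,x^*)^2\ \ge\ \Big(1-\frac nd-\eta\Big)\|x^*\|^2
\end{equation}
with probability $1-o(1)$. Under Assumption \ref{as:tc} instead, the same holds for schemes of polynomial size.
\item[(b)] Unconditionally, for large $d$ there is a distribution on $\S_k^\circ$ with the following property. For every $A$ with rows of norm at most $d$, and every estimator $\hat x$ whose entries are polynomials of degree at most $P^{1-\delta}$ in $y=Ax^*+\tau e$,
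\[
\E\|\hat x-x^*\|^2\ge\Big(1-\frac nd-\eta\Big)\E\|x^*\|^2 .
\]
In both (a) and (b), the images have squared norm of order $d$ with probability $1-o(1)$.
\item[(c)] Let $x^*\in\S_k^\circ$, let $A$ have independent $\mathcal N(0,1/n)$ entries, and let $n\ge CP\log^3d$ for a suitable constant $C$. Given $y=\psi(Ax^*)+\tau e$, a search taking time $\exp(O(P\log^3d))$ returns $\hat x$ with $\dist(\hat x,x^*)\le30\tau(\|e\|+1)$, with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

Part (c) is a routine covering argument in the style of \cite{Bora,H19}. We include it to show that the exponent in (a) cannot be raised. Some complexity assumption is needed for (a), since this search could be done in polynomial time if $\mathsf P=\mathsf{NP}$.

\medskip\noindent\textit{\textbf{Proof sketch:}} Take a stochastic generator whose pixels are independent and nearly Gaussian. After $n$ measurements of such an image, a Gaussian component of dimension $d-n$ remains unobserved. So \eqref{eq:lower} holds for every scheme, whatever its size. Theorem \ref{thm:clone} replaces this image by one in $\S_k^\circ$. A small scheme that did better on the replacement would distinguish the two.

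\medskip
The theorem uses $L=\Theta(\log d)$ layers and a small seed. At the other extreme is the two-layer model of \cite{JH}, in which the seed has as many pixels as the image before its final upsampling.

\begin{theorem}\label{thm:two}
Fix $\epsilon,\eta,C>0$. Let $k=\lceil d^\epsilon\rceil$, $\tau=d^{-C}$ and $n\le d$, and let $Z_1$ be uniform in $[0,1]^{d\times k}$. Under Assumption \ref{as:lwe}, there are random weights $W_1\in\R^{k\times k}$ and $W_2\in\R^k$, independent of $Z_1$, with the following property. For $x^*=\sigma(Z_1W_1)W_2$ and every polynomial-size scheme that is given $Z_1$, we have $\|x^*\|^2=\Theta(d)$ and \eqref{eq:lower} with probability $1-o(1)$.
\end{theorem}

\noindent\textit{\textbf{Proof sketch:}} One hidden layer can apply a triangle wave to a secret linear form in a row of the seed. An average of seed channels stands in for the missing bias. The rows then act as samples for learning with errors, and the image is again indistinguishable from nearly Gaussian noise.

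\appendix

\section{Projection onto the decoder prior}

Net-PGD requires a minimizer of $\|v-G(\w)\|$. This problem admits no useful efficient approximation, even when its optimal value is zero.

\begin{corollary}\label{cor:proj}
In the setting of Theorem \ref{thm:main}(a), let a circuit of the stated size receive $x^*$ itself and return weights $\w$ with at most $d^\epsilon$ bits each. Then $\|G(\w)-x^*\|^2\ge(1-\eta)\|x^*\|^2$ with probability $1-o(1)$.
\end{corollary}

The proof follows that of Theorem \ref{thm:main} in Appendix \ref{app:proofs}.

\section{Discussion of the lower bounds}

\textit{Natural images.} One might hope to escape Theorem \ref{thm:main} by excluding images that look like noise. However, Theorem \ref{thm:clone} applies to every stochastic generator of the stated size. Any efficiently testable property that its samples have with high probability is shared by their imitations in $\S_k$.

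For example, take an orthonormal system \eqref{eq:wav}, fix $\beta>0$, and consider the Sobolev-type ball
\[
\mathcal B=\Big\{x:\ \|x_1\|^2+\sum_ld_l^{\,\beta}\|\theta_l\|^2\le1\Big\}.
\]
Measuring the $n$ coarsest coefficients gives squared error $O(n^{-\beta})$ on $\mathcal B$. The decoder prior does not help a fast algorithm to improve this rate.

\begin{corollary}\label{cor:smooth}
In the setting of Theorem \ref{thm:main}(a), let $n\to\infty$ with $n\le d/2$. There is a distribution on $\S_k^\circ$ such that, for every scheme of the stated size, $x^*\in\mathcal B$ and $\dist(\hat x,x^*)^2=\Omega(n^{-\beta})$ with probability $1-o(1)$.
\end{corollary}

\textit{Noise.} Our hard images have finitely many bits per pixel. Lattice reduction can decode discrete signals from a single measurement of sufficiently high precision \cite{GZ}. The small noise in Definition \ref{def:scheme} excludes such methods.

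\section{Proofs and supporting lemmas}\label{app:proofs}

\subsection{Simulating a generator}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
\emph{Reduction to radius zero.} Replace the state of $v$ by the list $(h_l(v+u))_{\|u\|_\infty\le2\rho}$. If $\|u\|_\infty\le2\rho$, the parent of $2v+c+u$ is $v+\lfloor(c+u)/2\rfloor$, which is within distance $\rho$ of $v$. Hence $h_{l+1}(2v+c+u)$ is the ReLU of an affine function of the list at $v$. This function depends only on $l$, $c$ and $u$. The lists thus form a generator of radius zero and widths $(4\rho+1)^2g_l$, and we may assume $\rho=0$.

\emph{Encoding.} Give $v$ the color $v\bmod4\in\mathbb Z_4^2$. Let $E_l(v)$ consist of sixteen blocks, one for each color. The block of $v$'s color is $(1,h_l(v))$, and the others are zero. We choose the weights inductively so that $E_l=H_lR_l$ for some matrix $R_l$. This suffices, because the sum of the blocks of $E_L(v)$ is $(1,h_L(v))$.

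\emph{First layer.} Let $z_j$ be the rows of the seed. Suppose that $\sum_j\mu_j\sigma(\langle z_j,w\rangle)=0$ for all $w$. The hyperplanes $z_j^\perp$ are distinct, so the gradient of this sum jumps by $\mu_jz_j$ at a generic point of $z_j^\perp$. Hence every $\mu_j$ is zero, and the vectors $\sigma(Z_1w)$ span $\R^{d_1}$. Choose $W_1$ so that $H_1$ is invertible, and put $R_1=H_1^{-1}E_1$.

\emph{Inductive step.} Put $\tilde E=U_lE_l=Z_{l+1}R_l$. Every linear function of $\tilde E(v')$ is an admissible pre-activation of layer $l+1$.

Let $\pi(v')\in\R^{16}$ list the leading entries of the blocks of $\tilde E(v')$, and call it the \emph{type} of $v'$. It is the tensor product of two probability vectors on $\mathbb Z_4$, one for each axis. At coordinate $2i+c$ the factor is
\[
\tfrac34\mathbf e_{i}+\tfrac14\mathbf e_{i+2c-1}\qquad(\text{indices modulo }4),
\]
except at the two ends of the axis, where it is $\mathbf e_0$ and $\mathbf e_3$. Each of these ten possible factors determines $i\bmod4$ and $c$.

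So there are at most $100$ types. The type of $v'=2v+c$ determines $c$, the colors of $v$ and $v'$, and the interpolation weight $\omega\ge9/16$ of $v$. The other pixels that contribute to $v'$ have colors different from that of $v$. The block of $\tilde E(v')$ with $v$'s color is therefore exactly $\omega\cdot(1,h_l(v))$.

It follows that for each type $\pi$ and each $1\le i\le g_{l+1}$ there is a linear function $\lambda_{\pi,i}$ of $\tilde E$ that equals the $i$th entry of $T_{l,c}(h_l(v))$ at all pixels of type $\pi$. The constant $1$ is also linear in $\tilde E$, being the sum of the entries of the type. Set $\lambda_{\pi,0}=1$. Let $B$ bound all $|\lambda_{\pi,i}|$ at all pixels. Fix a linear functional $\nu$ whose values on distinct types differ by at least one.

The function
\[
\Lambda(t)=\sigma(t)-2\sigma(t-B)+\sigma(t-2B)
\]
equals $\sigma(t)$ for $t\le B$ and vanishes for $t\ge2B$. Consequently
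\[
\Lambda\Big(\lambda_{\pi,i}(v')+3B\big(\nu(\pi(v'))-\nu(\pi)\big)\Big)=\mathbf 1[\pi(v')=\pi]\;\sigma(\lambda_{\pi,i}(v')).
\]
The left side is a linear combination of three admissible neurons. Summing it over the types that give $v'$ a prescribed color yields entry $i$ of that color's block of $E_{l+1}(v')$. This uses at most $300(g_{l+1}+1)$ neurons and completes the induction.

Finally, $W_{l+1}$ is the product of $R_l$ and the coefficient matrix of these pre-activations (or of the output, if $l=L$). For $l\ge2$ the entries of $R_l$ lie in $\{0,1,-2\}$. Under the last hypothesis of the lemma, $B$, $R_1$ and all these coefficients are $d^{O(1)}$.
\end{proof}

\subsection{Programming a generator}

Call a function on $V_l$ \emph{available} if it is a fixed affine function of $h_l(v)$. We have $t=\sigma(t)-\sigma(-t)$. So any affine function of the states around the parent, with coefficients depending on $c$, can be made available at the child with two extra channels.

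In particular, $O(1)$ channels make the coordinates $v_1,v_2$ and the \emph{address} $m_lv_1+v_2$ available on every level. On any fixed number of initial levels, $O(1)$ channels hold the indicator vector of the pixel. Every function is available on those levels.

We use the following gate. For $|t|\le B$,
\begin{equation}\label{eq:gate}
\sigma(t-Bu)-\sigma(-t-Bu)=\begin{cases}t,&u=0,\\0,&u\ge1.\end{cases}
\end{equation}

\begin{lemma}[Tables]\label{lem:table}
A function $\theta:\mathbb Z\to\R$ with at most $s$ nonzero values is computed by a ReLU network with three hidden layers of width $O(1+\sqrt s)$.
\end{lemma}

\begin{proof}
Assume $s\ge1$ and let $p=\lceil\sqrt s\rceil$. Split $\mathbb Z$ into at most $p$ intervals, each containing at most $p$ points of the support. For each interval list these points and their values, and pad the list to length $p$ with entries of value zero.

On an integer input $j$, the first layer copies $j$ and computes the steps $\sigma(j-t+1)-\sigma(j-t)=\mathbf 1[j\ge t]$ at the left endpoints $t$. The $i$th point $j_i$ and the $i$th value $t_i$ in the list of the interval containing $j$ are affine functions of these steps. The second layer computes all $|j-j_i|$ and copies all $t_i$. The third applies \eqref{eq:gate} to each pair $(t_i,|j-j_i|)$. The sum of the results is $\theta(j)$.
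\end{proof}

\begin{lemma}[Computing ahead]\label{lem:ahead}
Let $\alpha$ be available on level $l$. For $\gamma\in[2^\Delta]^2$, let $\Phi_\gamma$ be a ReLU network with $\Delta-1$ hidden layers, whose width and output dimension are at most $p$. Then the function $2^\Delta v+\gamma\mapsto\Phi_\gamma(\alpha(v))$ can be made available on level $l+\Delta$. This takes $O(4^\Delta p)$ extra channels on each of the levels $l+1,\dots,l+\Delta$.
\end{lemma}

\begin{proof}
For $1\le i<\Delta$, every descendant of $v$ on level $l+i$ holds the $i$th hidden layer of all $4^\Delta$ networks on input $\alpha(v)$. It also holds the indicator vector of the $i$ child indices that lead to it from $v$. For a given $c$, this vector is an affine function of the parent's state.

In the last step, for a given $c$, both $\Phi_\gamma(\alpha(v))$ and the indicator that the child's offset differs from $\gamma$ are affine in the parent's state. Apply \eqref{eq:gate} to each output entry and this indicator, and sum over $\gamma$.
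\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rep}]
(a) Let $s_l$ be the number of nonzero entries of $\theta_l$, with $s_l=0$ for $l\ge L$. For $l\le4$, the function $\theta_l$ is available at constant cost. For $l>4$ and fixed $\gamma\in[16]^2$, each entry of $\theta_l(16v+\gamma)$ is a function of the address of $v\in V_{l-4}$ with at most $s_l$ nonzero values. Lemmas \ref{lem:table} and \ref{lem:ahead}, with $\Delta=4$, make $\theta_l$ available using $O(1+\sqrt{s_l})$ channels on levels $l-3,\dots,l$. Two more channels per level carry out \eqref{eq:wav}.

The generator thus has $g_l=O(1+\sum_{j=l}^{l+3}\sqrt{s_j})$. By Lemma \ref{lem:sim},
\[
P=O\Big(\sum_lg_l^2\Big)=O(s+\log d).
\]
Since $s_j\le\min(s,3d_j)$, widths $k_l=O(\sqrt{\min(s,d_l)})$ serve all $s$-sparse images. They give $P=O(\sum_l\min(s,d_l))=O(s\log(2d/s))$.

(b) Let $j$ be the first level below $L$ with $d_j\ge s$, and $j'$ the first with $m_{j'}\ge s$. If either does not exist, set it to $L-1$. Then $d_j=O(s)$ and $m_{j'}=O(s)$.

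Consider Taylor polynomials of degree $\lceil\beta\rceil-1$. As in (a), make the coefficients of those of $f_0$ and $f_1$ at $v/m_j$ available on level $j$. Make the coefficients for $\varphi$ at $v_1/m_{j'}$ available on level $j'$, using tables indexed by the first coordinate alone. All tables have $O(s)$ entries, so this takes $O(\sqrt s)$ channels on at most eight levels.

Re-expanding a polynomial about the position of a child is a linear map of its coefficients that depends only on the level and on $c$. So $O(1)$ channels carry the coefficients down to level $L-1$. They define piecewise polynomials $\tilde f_0,\tilde f_1,\tilde\varphi$, whose values at a pixel of $V_L$ are affine in its parent's state for a given $c$. By Taylor's theorem and $\beta\ge1$,
\[
|f_i-\tilde f_i|^2=O(s^{-\beta}+d^{-1/2}),\qquad|\varphi-\tilde\varphi|=O(s^{-\beta}+d^{-1/2}).
\]

Let $u=t_2-\tilde\varphi(t_1)-\iota$, where $\iota>0$ is smaller than every positive value of $t_2-\tilde\varphi(t_1)$ on the grid. For large $B$, the last layer and the output map compute
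\[
\tilde f_0+\sigma(\tilde f_1+Bu)-\sigma(Bu)=\tilde f_0+\tilde f_1\mathbf 1[t_2>\tilde\varphi(t_1)].
\]
In each column, the fraction of pixels between the two edges is at most $\|\varphi-\tilde\varphi\|_\infty+1/m_L$. Each such pixel contributes an error $O(1)$. This gives the error bound, and Lemma \ref{lem:sim} gives $P=O(s+\log d)$.
\end{proof}

\subsection{Pseudorandom fields}

\begin{proof}[Proof of Theorem \ref{thm:clone}]
\emph{Membership in the prior.} Suppose that $\Delta$ is constant and that the networks for $F_K$ have width $p$. The labels on the first $\Delta$ levels are available at constant cost. Apply Lemma \ref{lem:ahead} to line 3 of Algorithm \ref{alg:field}, once for each $l$. At most $\Delta$ of these computations overlap on any level. So all labels become available with $O((b+q)p)$ channels per level, for every choice of keys and initial labels.

Adding the channels of $\Gamma$ gives an ordinary generator with output $\Gamma(\xi)$. By Lemma \ref{lem:sim}, this output is in $\S_k$ for large $d$, provided that
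\begin{equation}\label{eq:budget}
(b+q)p=o(k).
\end{equation}

\emph{Hybrid argument.} Let the initial labels be uniform and the keys independent. Suppose that circuits of size $T$, given $d$ uniform inputs, distinguish the values of $F_K$ from uniform bits with advantage at most $\mu$. Order the keys by increasing $l$. In the $j$th hybrid, replace all bits produced by the first $j$ keys with fresh uniform bits. The initial hybrid is Algorithm \ref{alg:field}, and in the last one $\xi$ is uniform.

Consider two consecutive hybrids, which differ at the key $K_{l,\gamma,i}$. In both, the inputs $\alpha_l(v)$ are independent, uniform and independent of that key. Indeed, they are initial labels or have already been replaced. Given these inputs and the $d_l\le d$ bits in question, a circuit of size $d^{O(1)}$ produces all other labels. Its other keys can be fixed by averaging. Therefore circuits of size $T-d^{O(1)}$ distinguish $\xi$ from uniform with advantage at most
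\begin{equation}\label{eq:hybrid}
L\,4^\Delta(b+q)\,\mu .
\end{equation}

For (a) and (c), let $N$ be the largest power of two not exceeding $k^2/\log^{11}d$. Then $N=P^{1-o(1)}$, and $N\ge d^\epsilon$ for large $d$. We read an input of $b=r\log N$ bits as a tuple $(i_1,\dots,i_r)\in[N]^r$. Each $i_j$ is a linear function of the bits. A key consists of $r$ uniform tables $K^1,\dots,K^r\in\{0,1\}^N$.

\emph{Part (a).} Take $r$ and $Q$ from Assumption \ref{as:local} with parameters $2/\epsilon$ and $\delta/2$, and put
\[
F_K(i_1,\dots,i_r)=Q(K^1_{i_1},\dots,K^r_{i_r}).
\]
Lemma \ref{lem:table} gives the $r$ key bits in three layers. A fourth computes $Q(y)=\sum_{y':Q(y')=1}\sigma(1-\|y-y'\|_1)$, since $\|y-y'\|_1$ is affine in a Boolean $y$. Thus $\Delta=5$ and $p=O(\sqrt N)$, and \eqref{eq:budget} holds.

Apply the assumption with key length $rN$, regarding the key as $r$ tables. It provides at least $d^2$ tuples. With probability at least $r^{-r}$, a tuple has its $j$th index in the $j$th table for every $j$. Conditionally on this event it is uniform in $[N]^r$. At least $d$ tuples have this property, except with probability $e^{-d}$. Keeping the first $d$ of them shows that we may take
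\[
\mu=2/N,\qquad T=\exp(N^{1-\delta/2})-d^{O(1)}.
\]
Then \eqref{eq:hybrid} is $o(1)$, and $T-d^{O(1)}\ge\exp(P^{1-\delta})$ for large $d$.

\emph{Part (b).} On Boolean inputs, a majority gate is a difference of two ReLUs. So the family of Assumption \ref{as:tc} has constant $\Delta$, $b=\kappa$ and $p=\kappa^{O(1)}$. Choose $\kappa=\lceil d^{\epsilon'}\rceil$, with $\epsilon'>0$ small enough for \eqref{eq:budget}. For every polynomial $T$ we have $\mu=d^{-\omega(1)}$, so \eqref{eq:hybrid} is $o(1)$.

\emph{Part (c).} Here we follow \cite{CPT}. Put $r=\lceil\log d\rceil+1$, $t=N/16$, and
\[
F_K(i_1,\dots,i_r)=K^1_{i_1}+\dots+K^r_{i_r}\bmod2 .
\]
The parity of an integer in $[r+1]$ takes one layer of $O(r)$ neurons. Thus $\Delta=5$ and $(b+q)p=O(\sqrt N\log^5d)=o(k)$.

Call level $l$ \emph{good} if, for every nonempty set of at most $t$ pixels, there is a coordinate in which some value occurs exactly once among their tuples $\alpha_l(v)$. On a good level, any $t$ of the linear forms $K\mapsto F_K(\alpha_l(v))$ are linearly independent over $\mathbb F_2$. For a uniform key, their values are then independent and uniform.

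Conversely, suppose that the tuples on a level are uniform and $t$-wise independent. Fix $j$ pixels, where $2\le j\le t$, and one coordinate. If no value occurs exactly once, then at least $j/2$ of the values repeat an earlier one. This has probability at most $2^j(t/N)^{j/2}=2^{-j}$. The coordinates are independent, so the level fails to be good with probability at most
\[
\sum_{j\ge2}d^j2^{-jr}\le\tfrac12 .
\]

We can therefore fix $\alpha_1,\dots,\alpha_\Delta$ so that these levels are good. If level $l$ is good, independent uniform keys $K_{l,\gamma,i}$ with $i\le b$ make the tuples on level $l+\Delta$ uniform and $t$-wise independent. So these keys can be fixed to make that level good. By induction, all levels are good.

Now draw $\xi_1,\dots,\xi_\Delta$ and the keys with $i>b$ uniformly and independently. Each later bit of $\xi$ depends on one of these keys, and any $t$ bits that depend on the same key are independent and uniform. Hence the vectors $\xi_l(v)$ are $t$-wise independent and uniform. Finally, $t\ge P^{1-\delta}$ for large $d$.
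\end{proof}

\subsection{Lower and upper bounds for recovery}

We use the following case of Barron's entropic central limit theorem \cite{Barron}. If $\zeta_M$ is a sum of $M$ independent uniform variables on $[0,1]$, standardized to mean zero and variance one, then $\KL(\zeta_M\,\|\,\mathcal N(0,1))\to0$ as $M\to\infty$.

We also use the fact that close images give close observations. Since $\psi$ is $1$-Lipschitz, the chain rule bounds the relative entropy between the transcripts of a scheme on $x$ and on $x'$ by $nd^2\|x-x'\|^2/(2\tau^2)$. By Pinsker's inequality, for $n\le d$,
\begin{equation}\label{eq:close}
\|x-x'\|=o(\tau/d^2)\quad\Longrightarrow\quad\text{the transcripts are within $o(1)$ in total variation.}
\end{equation}

\begin{lemma}[Nearly Gaussian images]\label{lem:ideal}
Fix $\eta\in(0,1)$, and let $n\le d'\le d$ with $d'\to\infty$. Let $x,\tilde x\in\R^{d'}$ be random vectors with $\KL(\tilde x\,\|\,\mathcal N(0,I))=o(d')$ and $\|x-\tilde x\|=o(\tau/d^2)$. The following hold with probability $1-o(1)$.
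\begin{enumerate}
\item[(i)] $d'/2\le\|x\|^2\le2d'$.
\item[(ii)] A scheme of arbitrary size, run on $x$, has $\dist(\hat x,x)^2\ge(1-n/d'-\eta)\|x\|^2$. The failure probability is $o(1)$ uniformly over schemes.
\item[(iii)] All members $u$ of a given set of $2^{o(d')}$ vectors satisfy $\|u-x\|^2\ge(1-\eta)\|x\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let the image be a standard Gaussian vector $g$. Condition on the coins of the scheme and on the noise. Then reveal the exact values $\langle a_i,g\rangle$ in order. They determine all the $a_i$ and $\hat x$. The component of $g$ orthogonal to the $a_i$ is still standard Gaussian, in dimension at least $d'-n$.

Among balls of a given radius, the centered one has the largest Gaussian measure. Hence
\[
\Pr\big[\dist(\hat x,g)^2<d'-n-\eta d'/4\big]\le2\Pr\big[\chi^2_{d'-n}<d'-n-\eta d'/4\big]=e^{-\Omega(d')}.
\]
The same estimate with $n=0$, and a union bound, show that all vectors in (iii) have $\|u-g\|^2\ge(1-\eta/4)d'$, except with probability $e^{-\Omega(d')}$. Also $\big|\|g\|^2-d'\big|\le\eta d'/4$, except with probability $e^{-\Omega(d')}$.

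For two laws $\mathbb P,\mathbb Q$ and an event $\mathcal E$, the data processing inequality gives
\[
\mathbb P(\mathcal E)\le\frac{\KL(\mathbb P\,\|\,\mathbb Q)+\ln2}{\ln(1/\mathbb Q(\mathcal E))}.
\]
Apply this to the joint law of the image, the coins and the noise. With $\tilde x$ in place of $g$, the three exceptional events have probability $o(1)$. Outside them, the claims hold for $\tilde x$ with $\eta/2$ in place of $\eta$. Finally, \eqref{eq:close} and $\|x-\tilde x\|=o(1)$ let us pass from $\tilde x$ to $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $M=\lceil\log d\rceil$, $q'=\lceil2\log^2d\rceil$ and $q=Mq'$. Read $\xi_L(v)$ as $M$ binary fractions $u_1,\dots,u_M\in[0,1)$ of $q'$ bits each, and set
\begin{equation}\label{eq:white}
\Gamma(\xi)(v)=\sqrt{12/M}\,\sum_{i=1}^M\big(u_i-\tfrac12\big).
\end{equation}
This is affine in $\xi_L(v)$, so $\Gamma$ is a stochastic generator of constant width. Let $x^*=\Gamma(\xi)$, where $\xi$ comes from the relevant part of Theorem \ref{thm:clone}, applied with $\delta/2$. All coefficients and channel values in that construction are $d^{O(1)}$. By the last sentence of Lemma \ref{lem:sim}, $x^*\in\S_k^\circ$ for large $d$.

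For uniform $\xi$, extend each $u_i$ by infinitely many random bits. This gives a vector $\tilde x$ of independent copies of $\zeta_M$, with $\|\Gamma(\xi)-\tilde x\|\le\sqrt{12Md}\,\tau^2$. So Lemma \ref{lem:ideal} applies to $\Gamma(\xi)$ with $d'=d$.

(a) From a scheme, build the following test on $\xi$. Compute $\Gamma(\xi)$, run the scheme on simulated measurements, and accept if \eqref{eq:lower} fails or if $\|\Gamma(\xi)\|^2\notin[d/3,3d]$. Arithmetic and Gaussian sampling to polynomially many bits take $d^{O(1)}$ additional gates. The rounding changes the law of the transcript by $o(1)$, and the thresholds by amounts that are absorbed by decreasing $\eta$.

By Lemma \ref{lem:ideal}, the test accepts a uniform $\xi$ with probability $o(1)$. Its size is below $\exp(P^{1-\delta/2})$, or polynomial in the second case. By Theorem \ref{thm:clone}(a) or (b), it also accepts the pseudorandom $\xi$ with probability $o(1)$.

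(b) After averaging over $e$, the loss $\|\hat x-x^*\|^2$ is a polynomial in $x^*$ of degree at most $2P^{1-\delta}$. For large $d$, each monomial involves at most $\lfloor P^{1-\delta/2}\rfloor$ pixels. By Theorem \ref{thm:clone}(c), the expected loss is the same as for uniform $\xi$. So are the mean $(1+o(1))d$ and the variance $O(d)$ of $\|x^*\|^2$. The claim follows from Lemma \ref{lem:ideal}(ii), applied with $\eta/2$.

(c) Upsampling takes averages, $\sigma$ is $1$-Lipschitz, and $L=O(\log d)$. Hence $G$ is $2^{O(\log^3d)}$-Lipschitz on weights bounded by $d^{\log d}$. A grid of weights therefore gives a set $\mathcal X$ of $\exp(O(P\log^3d))$ images that contains some $x'$ with $\|x'-x^*\|\le\tau$. Let $\hat x$ minimize $\|y-\psi(Ax)\|$ over $\mathcal X$.

For both choices of $\psi$ we have $|\psi(t)-\psi(t')|\ge\min(|t-t'|,|t+t'|)$. A standard Gaussian lies in $[-0.1,0.1]$ with probability below $0.1$. So, for fixed $x$, each entry of $\psi(Ax)-\psi(Ax^*)$ has magnitude at least $0.1\dist(x,x^*)/\sqrt n$ with probability at least $0.8$. By Hoeffding's inequality, at least half of the entries do, except with probability $e^{-0.18n}$. For large $C$, a union bound gives, with probability $1-o(1)$,
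\[
\|\psi(Ax)-\psi(Ax^*)\|\ge\dist(x,x^*)/15\qquad\text{for all }x\in\mathcal X .
\]
Also $\|A(x'-x^*)\|\le2\tau$ with probability $1-o(1)$. Comparing $\hat x$ with $x'$ gives $\|\psi(A\hat x)-\psi(Ax^*)\|\le2\tau\|e\|+2\tau$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:proj}]
The output has $Pd^\epsilon=o(d)$ bits, so it determines one of $2^{o(d)}$ images. By Lemma \ref{lem:ideal}(iii), the claim holds for uniform $\xi$. A circuit of polynomial size can evaluate $G(\w)$ to within distance one, using a stored approximation of the seed. The claim therefore transfers to the pseudorandom $\xi$, as in part (a) above.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Choose $j$ with $2n\le d_j<8n$, and let $\zeta\in\R^{d_j}$ be given by \eqref{eq:white} on level $j$. Let $\Psi:\R^{d_j}\to\R^d$ be the isometry obtained by running \eqref{eq:wav} from level $j$ with zero details. Put
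\[
x^*=\lambda\Psi\zeta,\qquad\lambda^2=\tfrac12d_j^{-1-\beta}.
\]
This is a stochastic generator of constant width, and $x^*\in\mathcal B$ whenever $\|\zeta\|^2\le2d_j$.

A scheme for $x^*$ gives a scheme for $\zeta$, with measurement vectors $\lambda\Psi^\top a_i$ and estimate $\Psi^\top\hat x/\lambda$. For uniform $\xi$, Lemma \ref{lem:ideal} with $d'=d_j$ and $\eta=1/4$ shows that $x^*\in\mathcal B$ and $\dist(\hat x,x^*)^2\ge\lambda^2d_j/8=\Omega(n^{-\beta})$, with probability $1-o(1)$. Both conclusions transfer to the pseudorandom $\xi$, as in part (a) above.
\end{proof}

\subsection{Two layers}

\begin{proof}[Proof of Theorem \ref{thm:two}]
\emph{The weights.} Put $M=\lceil\log^2d\rceil$ and $\kappa=\lfloor d^{\epsilon/2}\rfloor$. Split the first $(\kappa+1)M\le k$ entries of row $j$ of the seed into groups of size $M$. Let $\ell_j$ be the mean of the first group, and let $S_j\in\R^\kappa$ list the sums of the others. By Hoeffding's inequality, with probability $1-o(1)$ all rows have $|\ell_j-1/2|\le\log^{-1/4}d$. We work on this event, on which $\ell_j\ge1/4$ for large $d$.

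Let $\tri$ be the symmetric triangle wave with period one and range $[-\sqrt3,\sqrt3]$. Draw independent uniform secrets $K_1,\dots,K_M\in\{\pm1\}^\kappa$. We claim that a two-layer decoder outputs
\begin{equation}\label{eq:two}
x^*_j=\frac{2\ell_j}{\sqrt M}\sum_{i=1}^M\tri\big(\langle K_i,S_j\rangle/\ell_j\big).
\end{equation}
The arguments lie in $[-J,J]$, where $J=4\kappa M$. On this interval, $\tri(t)=c_0+\sum_hc_h\sigma(t-t_h)$ with $O(J)$ terms. By homogeneity,
\[
\ell_j\tri\big(\langle K_i,S_j\rangle/\ell_j\big)=c_0\sigma(\ell_j)+\sum_hc_h\sigma\big(\langle K_i,S_j\rangle-t_h\ell_j\big).
\]
All arguments on the right are linear in the row. So \eqref{eq:two} needs $O(\kappa M^2)\le k$ neurons without biases, and their weights depend only on the secrets.

\emph{Producing the seed.} Given $\ell_j$, the coordinates of $S_j/\ell_j\bmod1$ are independent. Each has a density $f$ whose Fourier coefficient at a nonzero integer $h$ is at most $(\pi|h|)^{-M}$ in absolute value. Thus $|f-1|\le2^{-M}$.

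Suppose that we are given uniform vectors $\alpha_1,\dots,\alpha_d\in[0,1)^\kappa$. Draw the first group of each row. Then draw the other groups from their conditional law given $S_j/\ell_j\equiv\alpha_j\pmod 1$. The resulting seed is within $d\kappa2^{-M}+o(1)=o(1)$ of uniform in total variation.

This conditional law can be sampled efficiently, one group at a time. Draw $M-1$ entries uniformly. Choose the last entry uniformly among the four solutions of the congruence in $[0,4\ell_j)$, and accept if it is at most one. A trial succeeds with probability at least $(\min f)/(4\ell_j)\ge1/5$.

\emph{The reduction.} By a hybrid argument, Assumption \ref{as:lwe} also holds for $M$ independent secrets that share the vectors $\alpha_j$. Take its constant to be a large $C'$, and use $d$ of the samples. Let $b_{ji}$ be the numbers received. Produce the seed as above, and put
\[
x'_j=\frac{2\ell_j}{\sqrt M}\sum_{i=1}^M\tri(b_{ji}).
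\]

If the $b_{ji}$ are uniform, then given the seed, the $x'_j$ are independent and distributed as $2\ell_j\zeta_M$. For $\lambda=2\ell_j=1+o(1)$,
\[
\KL(\lambda\zeta_M\,\|\,\mathcal N(0,1))=\KL(\zeta_M\,\|\,\mathcal N(0,1))+\tfrac12(\lambda^2-1)-\ln\lambda=o(1).
\]
By Lemma \ref{lem:ideal}, with probability $1-o(1)$ we have $d/2\le\|x'\|^2\le2d$, and the scheme run on $x'$ satisfies \eqref{eq:lower} for $x'$, with $\eta/4$ in place of $\eta$.

As before, the whole experiment can be simulated and tested by a circuit of polynomial size. So the same conclusions, with $\eta/2$ and slightly wider norm bounds, hold when $b_{ji}=\langle K_i,\alpha_j\rangle+\varepsilon_{ji}\bmod1$. In that case $\langle K_i,\alpha_j\rangle\equiv\langle K_i,S_j\rangle/\ell_j\pmod1$, because $K_i$ has integer entries. Since $\tri$ is Lipschitz,
\[
\|x'-x^*\|\le d\,\kappa^{-C'}=o(\tau/d^2)
\]
with probability $1-o(1)$, once $C'$ is large enough. By \eqref{eq:close}, both conclusions hold for $x^*$.
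\end{proof}

\end{document}
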